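\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Optimal Exponential Bounds for Recovering Shannon Entropy from Log-Likelihoods over Countably Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a discrete distribution satisfies $\sum_k p_k^{1-r}\le C$, where $0<r<1$ and $C>1$ are fixed. Zhao proved that the average of $n$ independent negative log-likelihoods misses the Shannon entropy by a small amount $\epsilon$ with probability exponentially small in $n\epsilon^2$. We determine how far this can be improved when the average is replaced by an arbitrary function of the same, exactly observed, values. The optimal worst-case exponent is of order $n\epsilon^{2-r}$, so the optimal error is $n^{-1/(2-r)}$ rather than $n^{-1/2}$. A single explicit statistic attains this order for all $r$ and $C$. We prove a lower bound for all statistics and show that its constant in the exponent is exact as $\epsilon\to0$. We also find the exact asymptotic exponent when the sampled symbols are observed as well, provided that $\epsilon\to0$ and $n^{1+r}\epsilon^2\to\infty$.
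\end{abstract}

\section{Introduction}
Exponential bounds for log-likelihoods quantify the asymptotic equipartition property, and they also certify Monte Carlo evaluations of entropy. This paper asks for the best possible bound for the second purpose on a countably infinite alphabet.

Let $X,X_1,\dots,X_n$ be i.i.d.\ on $\{1,2,\dots\}$ with $p_k=\PP(X=k)$, where zero masses are allowed. Write $P(X)=p_X$, and let $H(p)=\E[-\log P(X)]$ be the Shannon entropy in nats. Zhao \cite{zhao21} showed that if $\sum_k p_k^{1-r}\le C$ with $0<r<1$, then
\begin{equation}\label{zhao}
\PP\left(\left|\frac1n\sum_{i=1}^n\log P(X_i)+H(p)\right|\ge\epsilon\right)\le 2\exp\left(-\frac{n\epsilon^2}{2C/(\sqrt\pi r^2)+2\epsilon/r}\right).
\end{equation}
By the central limit theorem, the power $\epsilon^2$ cannot be lowered for the average unless $p$ is uniform on its support. One might expect the same of every statistic, as is the case for the mean of a general random variable with a bounded exponential moment. However, the law of a log-likelihood has an arithmetic constraint: $\PP(P(X)=x)$ is an integer multiple of $x$. We show that this constraint changes the exponent, even though the values $x$ are unknown and may be infinite in number.

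Let $\mathcal P(r,C)$ be the class of distributions with $\sum_k p_k^{1-r}\le C$, and define
\[
R_n(\epsilon)=\inf_T\sup_{p\in\mathcal P(r,C)}\PP\big(|T-H(p)|>\epsilon\big),
\]
where $T$ ranges over all, possibly randomized, functions of the exact values $P(X_1),\dots,P(X_n)$. For fixed $0<r<1$ and $C>1$ we prove that, as $\epsilon\to0$ and $n\epsilon^{2-r}\to\infty$,
\begin{equation}\label{kappa}
-\log R_n(\epsilon)\sim\frac{\kappa_r}{C-1}\,n\epsilon^{2-r},
\qquad
\kappa_r=2^{-1-r}\min_{k\in\{2,3,\dots\}}\frac{(1+k^{r/2})^2}{(\log k)^{2-r}}.
\end{equation}
For example, $\kappa_{1/2}\approx0.61$. The integer $k$ describes a hardest pair of distributions, which differ only in that one atom is split into $k$ equal parts.

The bounds in \cite{zhao21}, and the finite-alphabet bounds in \cite{zhao22}, concern the average. Entropy estimation from samples whose probabilities can be looked up has been studied in computer science \cite{batu,canonne,caferov}. On $K$ symbols, Canonne and Rubinfeld \cite{canonne} obtained accuracy $\epsilon$ from $O(\epsilon^{-2}\log^2(K/\epsilon))$ observations by averaging. Caferov et al.\ \cite{caferov} showed that order $\epsilon^{-2}\log^2K$ is necessary when $\epsilon$ is not too small in terms of $K$. Our results show that averaging is no longer of optimal order on $\mathcal P(r,C)$ as $\epsilon\to0$. If only the symbols are observed, the error is at least of order $n^{-1/2}$ even on a fixed finite alphabet; see \cite{wu}. The gain from rounding an integer parameter goes back to Hammersley \cite{hammersley}. We are not aware of an earlier use of it for log-likelihoods, or of the exponent \eqref{kappa}.

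In Section \ref{sec:main} we construct a statistic with exponent of order $n\epsilon^{2-r}$ and prove the lower bound on $R_n(\epsilon)$. In Section \ref{sec:constant} we show that the constant $\kappa_r$ is attained. In Section \ref{sec:symbols} the statistic may also use the symbols $X_i$. For $\epsilon\to0$ and $n^{1+r}\epsilon^2\to\infty$ we find the exact exponent, whose order is $\min\{n^{1+r}\epsilon^2,\ n\epsilon/\log(1/\epsilon)\}$.

\section{Main Result}\label{sec:main}
We work throughout under the hypothesis of \cite{zhao21}.

\medskip
\textbf{Assumption 1.} $p\in\mathcal P(r,C)$, where $0<r<1$ and $1<C<\infty$.
\medskip

The entropy is then finite. Call $x\in(0,1]$ a \emph{level}, and put
\[
m_x=\#\{k:p_k=x\},\quad \mu_x=xm_x,\quad b_x=\mu_xx^{-r},\quad \hat\mu_x=\frac1n\#\{i:P(X_i)=x\}.
\]
Thus $\mu$ is the law of $P(X)$, and Assumption 1 says that $\sum_xb_x\le C$. Since $\sum_{x\le u}\mu_x\le Cu^r$, we also have
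\begin{equation}\label{budget}
\sum_{x\le u}b_x\le C-\sum_{x>u}\mu_x\le C-1+Cu^r\qquad(u>0).
\end{equation}

We use two forms of Bernstein's inequality \cite[Sections 2.7--2.8]{blm} for the average $\bar W$ of $n$ independent copies of $W$. If $W\le b$ with $b>0$ and $\E W^2\le v$, then for $y>0$,
\begin{equation}\label{B1}
\PP(\bar W-\E W\ge y)\le\exp\left(-\frac{ny^2}{2v+2by/3}\right).
\end{equation}
If $\E|W|^j\le j!\,Ac^j$ for all integers $j\ge2$, then
\begin{equation}\label{B2}
\PP(|\bar W-\E W|\ge y)\le2\exp\left(-\frac{ny^2}{4Ac^2+2cy}\right).
\end{equation}

Our first observation is that all multiplicities above a threshold can be recovered at once, with no cost for the number of levels.

\begin{proposition}\label{recover}
Under Assumption 1, let $u>0$, $0<\gamma\le1/2$ and $0<\beta\le C$. Except with probability at most
\[
\frac{3C}{\beta}\exp\left(-\frac{n\gamma^2u^{2-r}}{3\beta}\right),
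\]
we have $|\hat\mu_x-\mu_x|<\gamma x$ for all $x\ge u$ with $b_x\le\beta$.
\end{proposition}
\begin{proof}
Let $A=n\gamma^2u^{2-r}/(3\beta)$. The claim is trivial if $A<1$, so assume $A\ge1$. Levels with $m_x=0$ are never observed. For the other levels in question $x\le\mu_x$, and \eqref{B1} gives
\[
\PP(|\hat\mu_x-\mu_x|\ge\gamma x)\le2\exp\left(-\frac{n\gamma^2x^2}{3\mu_x}\right)\le2e^{-A\beta/b_x}\le\frac{2b_x}{\beta}e^{-A}.
\]
The last step holds because $ye^{-Ay}$ decreases on $[1,\infty)$. Now sum over $x$.
\end{proof}

Let $\hat m_x$ be a nearest integer to $\hat\mu_x/x$. For $0<u\le1$ define
\[
\hat H_u=\log\frac1u-\sum_{x\ge u}x\hat m_x\log\frac xu+\sum_{x<u}\hat\mu_x\log\frac ux .
\]
Without the rounding, this would be the average of the $-\log P(X_i)$. We choose the threshold by intersecting intervals, as in \cite{lepski,devroye}. For $0\le j\le\log_2n$, let $U_j$ be the closed interval with center $\hat H_{2^{-j}}$ and radius $2^{-j}$. Let $\hat H$ be the midpoint of the last nonempty set among $U_0,\ U_0\cap U_1,\ U_0\cap U_1\cap U_2,\dots$. This statistic does not depend on $r$, $C$ or $\epsilon$.

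\begin{theorem}[Main result]\label{main}
Let $0<r<1$ and $C>1$.
\begin{enumerate}[label=(\roman*)]
\item For all $p\in\mathcal P(r,C)$, $n\ge1$ and $0<\epsilon\le1$,
\[
\PP\big(|\hat H-H(p)|>\epsilon\big)\le8\exp\left(-\frac{r^2n\epsilon^{2-r}}{192\,C}\right).
\]
\item For every $\eta>0$ there are $c,\epsilon_0>0$, depending only on $r,C,\eta$, such that for all $n\ge1$ and $0<\epsilon\le\epsilon_0$,
\[
R_n(\epsilon)\ge c\exp\left(-(1+\eta)\frac{\kappa_r}{C-1}\,n\epsilon^{2-r}\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $W=\max\{0,\log(u/P(X))\}$. Then
\[
H(p)=\log\frac1u-\sum_{x\ge u}xm_x\log\frac xu+\E W.
\]
By Proposition \ref{recover} with $\gamma=1/2$ and $\beta=C$, we have $\hat m_x=m_x$ for all $x\ge u$, except with probability at most $3\exp(-nu^{2-r}/(12C))$. In that case $\hat H_u-H(p)=\bar W-\E W$. Since $W^j\le j!\,r^{-j}(u/P(X))^r$, inequality \eqref{B2} applies with $A=Cu^r$ and $c=1/r$. For $y=u$ its denominator is at most $6Cu^r/r^2$. Hence
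\begin{equation}\label{fixedu}
\PP\big(|\hat H_u-H(p)|>u\big)\le5\exp\left(-\frac{r^2nu^{2-r}}{12C}\right).
\end{equation}

Choose $j$ with $\epsilon/4<2^{-j}\le\epsilon/2$, and put
\[
A_j=\frac{r^2n2^{-j(2-r)}}{12C}\ge\frac{r^2n\epsilon^{2-r}}{192\,C}.
\]
The claim is trivial if $A_j<1$. Otherwise $j\le\log_2n$, and by \eqref{fixedu} the probability that $H(p)\notin U_0\cap\dots\cap U_j$ is at most
\[
5\sum_{l\ge0}e^{-2^lA_j}\le5e^{-A_j}\sum_{l\ge0}e^{-l}\le8e^{-A_j}.
\]
Outside this event, $\hat H$ and $H(p)$ both lie in $U_j$, whose length is at most $\epsilon$.

(ii) We use the two-point method. If $|H(p)-H(q)|>2\epsilon$ and the data have mass functions $f$ and $g$ under $p$ and $q$, then every statistic errs by more than $\epsilon$, under $p$ or under $q$, with probability at least
\begin{equation}\label{twopoint}
\tfrac12\textstyle\sum\min\{f,g\}.
\end{equation}

Let $k$ attain the minimum in \eqref{kappa}, fix $0<C'<C-1$, and put
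\begin{gather*}
x=\frac{2\epsilon(1+\epsilon)}{\log k},\qquad
\beta_1=\frac{C'}{1+k^{r/2}},\qquad \beta_2=C'-\beta_1,\\
k_1=\lfloor\beta_1x^{r-1}\rfloor,\qquad k_2=\lfloor\beta_2(x/k)^{r-1}\rfloor.
\end{gather*}
Let $p$ have $k_1+1$ atoms of mass $x$ and $k_2$ atoms of mass $x/k$. Let $q$ have $k_1$ atoms of mass $x$ and $k_2+k$ atoms of mass $x/k$. In both, one further atom carries the remaining mass $1-O(x^r)$. All asymptotics below are for $\epsilon\to0$, uniformly in $n$. The two power sums are at most $1+C'+O(x^{1-r})$, so $p,q\in\mathcal P(r,C)$ for small $\epsilon$. Moreover, $H(q)-H(p)=x\log k>2\epsilon$.

Let $\mu$ and $\nu$ be the laws of one observation under $p$ and $q$. They differ only at the levels $x$ and $x/k$, by $x$ and $-x$ respectively. Their masses there are asymptotic to $\beta_1x^r$ and $\beta_2(x/k)^r$. Therefore $\rho=\sum\sqrt{\mu\nu}$ satisfies
\[
1-\rho=\frac12\sum(\sqrt\mu-\sqrt\nu)^2\sim\frac{x^{2-r}}8\left(\frac1{\beta_1}+\frac{k^r}{\beta_2}\right)=\frac{x^{2-r}(1+k^{r/2})^2}{8C'}\sim\frac{\kappa_r}{C'}\epsilon^{2-r}.
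\]
To keep the constant, we use the usual change of measure to $Q=\sqrt{\mu\nu}/\rho$. Let $\ell=\log(\mu/\nu)$. At the two small levels $\ell=O(x^{1-r})$, and
\[
\sqrt{\mu\nu}\,\ell=(\mu-\nu)\frac{\ell/2}{\sinh(\ell/2)}=(\mu-\nu)+O(x^{3-2r}).
\]
Thus $\E_Q\ell=O(x^{3-2r})=o(\epsilon^{2-r})$ and $\E_Q\ell^2=O(\epsilon^{2-r})$. Put $N=n\epsilon^{2-r}$, and let $\Lambda$ be the sum of $n$ independent copies of $\ell$ under $Q$. Then $\E|\Lambda|\le o(N)+O(\sqrt N)$, and Jensen's inequality gives
\[
\sum\min\{\mu^{\otimes n},\nu^{\otimes n}\}=\rho^n\,\E e^{-|\Lambda|/2}\ge\exp\left(-(1+o(1))\frac{\kappa_r}{C'}N-O(\sqrt N)\right).
\]
Take $C'$ close to $C-1$, bound the last term by a small multiple of $N$ plus a constant, and apply \eqref{twopoint}.
\end{proof}

The Poisson and negative binomial distributions satisfy Assumption 1 for every $r<1$, with $C$ depending on $r$. For them the error of $\hat H$ is $O(n^{-1+\eta})$ in probability, for every $\eta>0$. For a power law $p_k\propto k^{-\alpha}$ with $\alpha>1$, any $r<1-1/\alpha$ is allowed, and the error is $O(n^{-\alpha/(\alpha+1)+\eta})$ in probability.

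\medskip
\noindent\textit{Remark.} The lower bounds in this paper use finitely supported distributions with power sums strictly below $C$. They remain valid if infinite support is required. One splits off from the largest atom a geometric tail of arbitrarily small mass, the same under both hypotheses.

\section{Determining the Constant in the Exponent}\label{sec:constant}
To match Theorem \ref{main}(ii), we must show that no way of changing the entropy is harder to detect than splitting one atom evenly. The next inequality expresses this.

\begin{proposition}\label{split}
Let $1/2<s<1$ and $J_s=\max_{k\in\{2,3,\dots\}}(1+k^{1-s})^{-1/s}\log k$. Every finite real sequence with $\sum_ia_i=0$ satisfies
\[
\Big|\sum_ia_i\log|a_i|\Big|\le J_s\Big(\sum_i|a_i|^s\Big)^{1/s}.
\]
\end{proposition}
\begin{proof}
Both sides are positively homogeneous of degree one. We may therefore assume that the positive entries form a probability vector $q$ and the absolute values of the negative entries form a probability vector $q'$. By symmetry, assume $H(q)\ge H(q')$. The left side is at most $H(q)$, and $\sum|a_i|^s\ge1+S(q)$, where $S(q)=\sum q_i^s$. So it suffices to show that a maximizer $q$ of
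\[
F(q)=H(q)^s/(1+S(q))
\]
over probability vectors of any fixed length at least $4$ is uniform on its support. We first reduce to equal masses and one smaller mass, a shape known from the joint range of two entropies \cite{harremoes}, and then exclude the smaller mass.

The support of $q$ has at least three points. Indeed, $F=0$ for one point. For two points $1\le S(q)\le2^{1-s}$, so
\[
\frac{F(q\otimes q)}{F(q)}=2^s\frac{1+S(q)}{1+S(q)^2}\ge\frac{2^s}{S(q)}>1.
\]

The vector $q$ also maximizes $H(\cdot)^s-F(q)S(\cdot)$. Write $H=H(q)$ and $\phi(y)=-\log y-cy^{s-1}$, where $c=F(q)H^{1-s}$. The first-order condition says that $\phi(q_i)$ is constant on the support. The second-order condition says that
\begin{equation}\label{second}
\sum_i\phi'(q_i)d_i^2-\frac{1-s}H\Big(\sum_id_i\log q_i\Big)^2\le0
\end{equation}
for every vector $d$ on the support with $\sum d_i=0$.

Since $\phi$ is strictly concave in $\log y$, the positive entries of $q$ take at most two values. Suppose they take two, $v<w$, and let $\theta=\log(w/v)$ and $z=(1-s)\theta$. Solving $\phi(v)=\phi(w)$ for $c$ gives
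\[
v\phi'(v)=\frac z{1-e^{-z}}-1\ge\frac z2,\qquad w\phi'(w)=\frac z{e^z-1}-1\ge-\frac z2 .
\]
If $v$ occurred twice, $d=(1,-1)$ on these two entries would violate \eqref{second}. So $v$ occurs once and $w$ occurs $k\ge2$ times. Then
\[
\frac1v=1+ke^\theta,\qquad\frac1{kw}=1+\frac{e^{-\theta}}k,\qquad H\ge\log\frac1w>\frac12 .
\]
For $d=(1,-1/k,\dots,-1/k)$, the left side of \eqref{second} is at least
\[
z\left(\frac1{2v}-\frac1{2kw}-\frac\theta H\right)\ge z\left(e^\theta-\frac14-2\theta\right)>0,
\]
because $e^\theta-2\theta\ge2-2\log2$. This is a contradiction.
\end{proof}

\begin{theorem}\label{sharp}
Let $0<r<1$, $C>1$ and $0<\eta<1$. There are $A,\epsilon_0>0$, depending only on $r,C,\eta$, such that for all $n\ge1$ and $0<\epsilon\le\epsilon_0$,
\[
R_n(\epsilon)\le A\exp\left(-(1-\eta)\frac{\kappa_r}{C-1}\,n\epsilon^{2-r}\right).
\]
\end{theorem}
\begin{proof}
Put $s=1-r/2$, $N=n\epsilon^{2-r}$ and $\kappa'=(1-\eta)\kappa_r/(C-1)$. Since $\kappa_r=(2/J_s)^{2s}/8$, we can fix $\tau>0$ with
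\[
J_s(2\tau)^{1/s}<2\qquad\text{and}\qquad\frac{\tau^2}{2(C-1)}>\kappa'.
\]
Then fix $0<\gamma<1/(2e)$ so small that
\begin{equation}\label{gamma}
J_s\left(\frac{2\tau}{1-2\gamma}+(2\gamma)^s\right)^{1/s}+2\gamma\log\frac1{2\gamma}+2\gamma\le2 .
\end{equation}
Let $u=\theta\epsilon$, where the constant $0<\theta<1/e$ is chosen below. Call a distribution $q$ of finite entropy, with level masses $\nu_x$, \emph{compatible} with the data if
\begin{gather}
\sum_{x\ge u}x^{-r/2}\big(|\hat\mu_x-\nu_x|-\gamma x\big)_+\le\tau\epsilon^s,\label{C1}\\
\Big|\sum_{x<u}(\hat\mu_x-\nu_x)\Big|\le\gamma\epsilon,\qquad
\Big|\sum_{x<u}(\hat\mu_x-\nu_x)\log\frac\epsilon x\Big|\le\gamma\epsilon.\label{C2}
\end{gather}
Let $T$ be the midpoint between the infimum and the supremum of the entropies of compatible distributions. Put $T=0$ if there are none.

We first show that compatible distributions $q,q'$ satisfy $|H(q)-H(q')|\le2\epsilon$. Write $\nu_x-\nu_x'=j_xx$. Each $j_x$ is an integer, so $(|j_x|-2\gamma)_+\ge(1-2\gamma)|j_x|$. By \eqref{C1} and the triangle inequality,
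\[
\sum_{x\ge u}|j_x|(x/\epsilon)^s\le\frac{2\tau}{1-2\gamma}.
\]
Both distributions have total mass one, so \eqref{C2} shows that $\Delta=\sum_{x\ge u}j_xx/\epsilon$ satisfies $|\Delta|\le2\gamma$. For the same reason,
\[
\frac{H(q)-H(q')}\epsilon=\sum_xj_x\frac x\epsilon\log\frac\epsilon x .
\]
Apply Proposition \ref{split} to the sequence consisting of $-\Delta$ and, for each $x\ge u$, of $|j_x|$ copies of $\operatorname{sign}(j_x)x/\epsilon$. This bounds the absolute value of the sum over $x\ge u$ by the first two terms of \eqref{gamma}. By \eqref{C2}, the sum over $x<u$ is at most $2\gamma$ in absolute value. This proves the claim, and so $|T-H(p)|\le\epsilon$ whenever $p$ is compatible.

It remains to bound the probability that $p$ is not compatible. The variables
\[
\mathbf 1\{P(X)<u\}\quad\text{and}\quad\mathbf 1\{P(X)<u\}\log(\epsilon/P(X))
\]
have $j$th powers at most $j!\,(2/r)^j\theta^{r/2}(\epsilon/P(X))^r$. By \eqref{B2}, condition \eqref{C2} fails for $p$ with probability at most
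\[
4\exp\left(-\frac{\gamma^2N}{16C\theta^{r/2}/r^2+4\gamma\epsilon^{1-r}/r}\right).
\]
Fix $\theta$ so that this is at most $4e^{-\kappa'N}$ for all small $\epsilon$.

Next fix $\Theta>1$ and $0<\beta\le C$ with $\gamma^2\Theta^{2-r}/(3C)\ge\kappa'$ and $\gamma^2\theta^{2-r}/(3\beta)\ge\kappa'$. Apply Proposition \ref{recover} with the pairs $(\Theta\epsilon,C)$ and $(u,\beta)$. Except with probability at most $(3+3C/\beta)e^{-\kappa'N}$, the only levels that contribute to \eqref{C1} for $q=p$ lie in
\[
\mathcal S=\{x:u\le x<\Theta\epsilon,\ b_x>\beta\}.
\]
This set is nonrandom and has at most $C/\beta$ elements. Its contribution is at most the largest of the sums $\sum_{x\in\mathcal S}\pm x^{-r/2}(\hat\mu_x-\mu_x)$. Each is the centered average of a variable bounded by $u^{-r/2}$ with second moment $\sum_{x\in\mathcal S}b_x$. By \eqref{budget} and \eqref{B1}, the contribution exceeds $\tau\epsilon^s$ with probability at most
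\[
2^{C/\beta}\exp\left(-\frac{\tau^2N}{2(C-1)+2C(\Theta\epsilon)^r+\tau\theta^{-r/2}\epsilon^{1-r}}\right).
\]
For small $\epsilon$ this is at most $2^{C/\beta}e^{-\kappa'N}$. Adding the three bounds completes the proof.
\end{proof}

Theorems \ref{main}(ii) and \ref{sharp} give \eqref{kappa}. They also give the required sample size.

\begin{corollary}
Fix $0<r<1$ and $C>1$. As $\epsilon\to0$ and $\delta\to0$, at any relative speed, the least $n$ with $R_n(\epsilon)\le\delta$ is asymptotic to
\[
\frac{C-1}{\kappa_r}\cdot\frac{\log(1/\delta)}{\epsilon^{2-r}}.
\]
\end{corollary}

\section{Determining the Exponent When Symbols Are Observed}\label{sec:symbols}
Define $R_n^*(\epsilon)$ as $R_n(\epsilon)$, but let $T$ depend on the pairs $(X_i,P(X_i))$. A repeated symbol can now be distinguished from two symbols of equal mass. Put
\[
G_a(t)=\frac{t^{1+r}(a-\log t)^2}{e^t-1},\qquad v_r=\min_{a\in\mathbb R}\max_{t>0}G_a(t).
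\]
The maxima of $G_a$ over $t\le e^a$ and over $t\ge e^a$ are continuous unbounded functions of $a$. The first is nondecreasing and the second is nonincreasing. They therefore agree at some $a$, which attains the minimum. We fix this $a$, together with points $z_1<e^a<z_2$ at which $G_a(z_i)=v_r$.

\begin{theorem}\label{symbols}
Fix $0<r<1$ and $C>1$. Let $\sigma^2=(C-1)v_rn^{-r}$ and $B=\frac{1-r}r\log\frac1\epsilon$. If $\epsilon\to0$ and $n^{1+r}\epsilon^2\to\infty$, then
\[
-\log R_n^*(\epsilon)\sim L:=
\begin{cases}
\dfrac{n\epsilon^2}{2\sigma^2},&B\epsilon\le\sigma^2,\\[3mm]
\dfrac{n(2\sqrt{B\epsilon}-\sigma)^2}{2B^2},&B\epsilon>\sigma^2.
\end{cases}
\]
\end{theorem}

The upper bound uses inverse inclusion probabilities \cite{horvitz}. Chao and Shen \cite{chao} applied such weights to entropy when the masses have to be estimated.

\begin{proof}
Put $y=n\epsilon$, $V=n\sigma^2$ and $\omega=By/V$. Let $\zeta=\omega$ if $\omega\le1$ and $\zeta=2\sqrt\omega-1$ otherwise, and let $\zeta_1=\min\{\zeta,1\}$. Direct substitution gives
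\begin{equation}\label{identities}
L=\frac{\zeta^2V}{2B^2}\le\frac{2y}B,\qquad
\zeta_1(2\omega-\zeta)-\frac{\zeta_1^2}2=\frac{\zeta^2}2,\qquad
\zeta+\zeta_1+\frac{\zeta^2-\zeta_1^2}2=2\omega .
\end{equation}
The hypotheses imply $B\to\infty$, $B=O(\log n)$, $L\to\infty$ and $L=o(n)$. By passing to subsequences, we may assume that $\omega$ is bounded or tends to infinity. In the latter case $L\sim2y/B$. Below, $\gamma>0$ is a small constant that tends to zero at the end.

We may also take the sample size to be Poisson with mean $n$. Indeed, a Poisson variable with mean $(1\pm\gamma)n$ falls on the wrong side of $n$ with probability exponentially small in $n$, while replacing $n$ by $(1\pm\gamma)n$ multiplies $L$ by $1+O(\gamma)$. Put $t_k=np_k$ and $\pi(t)=1-e^{-t}$. The indicators $I_k$ that symbol $k$ is observed are now independent, with means $\pi(t_k)$. With $w(t)=t(a-\log t)$,
\begin{equation}\label{entropy}
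H(p)=\log n-a+\frac1n\sum_kw(t_k).
\end{equation}

\emph{Upper bound for $\epsilon>n^{-r}\log^2n$.}
The missing mass $M=1-\sum_kp_kI_k$ is known from the data. The unobserved symbols contribute at least $M\log(1/M)$ to the entropy and, by Jensen's inequality, at most $(M/r)\log(C/M)$. Add the midpoint of these two numbers to the contribution of the observed symbols. The error is at most
\[
\frac M{2r}\left(\log C+(1-r)\log\frac1M\right).
\]
For small $\epsilon$ this is at most $\epsilon$ whenever $M\le2(1-\gamma)\epsilon/B$. Furthermore,
\[
\log\E e^{(1-\gamma)nM}\le\sum_k(e^{-\gamma t_k}-e^{-t_k})\le\sum_k\min\{t_k,1\}\le Cn^{1-r}=o(y/B).
\]
Markov's inequality bounds the error probability by $\exp(-((1-\gamma)^2-o(1))L)$.

\emph{Upper bound for $\epsilon\le n^{-r}\log^2n$.}
Let $t^*=n^{1-r}\log^2n$, so that $L=o(t^*)$ and $\log t^*\le(1+o(1))B$. Define $\tilde H$ by replacing $w(t_k)$ in \eqref{entropy} with $w(t_k)I_k$ if $t_k>t^*$, and with $w(t_k)I_k/\pi(t_k)$ if $0<t_k\le t^*$. All symbols of the first kind are observed, except with probability at most $ne^{-t^*}=o(e^{-L})$. In that case $n(\tilde H-H(p))$ equals
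\[
Z=\sum_{0<t_k\le t^*}\xi_k,\qquad\xi_k=w(t_k)\left(\frac{I_k}{\pi(t_k)}-1\right).
\]
Here $\E\xi_k=0$ and $\E\xi_k^2=t_k^{1-r}G_a(t_k)$. We claim that
\begin{equation}\label{mgf}
\log\E e^{\lambda Z}\le(1+o(1))\lambda^2V/2\qquad\text{if }\lambda\to0\text{ and }\lambda\le(1-\gamma)/B .
\end{equation}

Let $\psi(t)=\max\{-\lambda w(t),\lambda w(t)/(e^t-1)\}\ge0$, so that $\lambda\xi_k\le\psi(t_k)$. Taylor's theorem gives
\[
\log\E e^{\lambda\xi_k}\le\tfrac12\lambda^2t_k^{1-r}G_a(t_k)e^{\psi(t_k)}.
\]
On compact subsets of $(0,\infty)$ we have $\psi\to0$ uniformly. For large $n$ and all $t\le t^*$,
\[
\psi(t)\le\frac r2\big(e^a+|a-\log t|\big)+\left(1-\frac\gamma2\right)t .
\]
To see this, use $|\lambda|\le r/2$ and $|w(t)|/(e^t-1)\le|a-\log t|$. Also $|w(t)|\le e^a$ for $t\le e^a$, and $\lambda(\log t-a)\le1-\gamma/2$ for $e^a<t\le t^*$. Hence $G_ae^\psi$ is bounded on $(0,t^*]$ by a fixed function that vanishes at $0$ and $\infty$, and so its supremum there is at most $v_r+o(1)$. By \eqref{budget}, $\sum_{t_k\le t^*}t_k^{1-r}\le(C-1+o(1))n^{1-r}$. Summing over $k$ proves \eqref{mgf}.

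If $y_-+y_+=2y$, the statistic $\tilde H-(y_+-y_-)/(2n)$ has error at most $\epsilon$ when $-y_-\le n(\tilde H-H(p))\le y_+$. We bound the two tails of $Z$ by Markov's inequality and \eqref{mgf}.
\begin{itemize}
\item If $\omega$ is bounded, take $y_-=\zeta V/B$, with $\lambda=-\zeta/B$ for the left tail and $\lambda=(1-\gamma)\zeta_1/B$ for the right tail. By \eqref{identities}, both exponents are at least $(1-\gamma)L$ for large $n$.
\item If $\omega\to\infty$, take $y_-=\gamma y$, with $\lambda=-2/(\gamma B)$ and $\lambda=(1-\gamma)/B$. Since $V/B^2=o(y/B)$, both exponents are at least $(1-2\gamma)L$ for large $n$.
\end{itemize}

\emph{Reduction for the lower bound.}
Given two finite lists of masses, assign symbols to the atoms by a uniformly random injection into a common finite set. Let $D_x$ be the number of distinct observed symbols of mass $x$. The $D_x$ are independent, with laws $\mathrm{Bin}(m_x,\pi(nx))$. Given all $D_x$, the sets of observed symbols at the different levels are uniformly chosen disjoint sets of these sizes. Their counts are independent Poisson$(nx)$ variables conditioned to be positive, and the order of the sample is uniform. None of this depends on the list. We may therefore apply \eqref{twopoint} to the two laws of $(D_x)$.

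\emph{Lower bound for $\omega\to\infty$.}
Let $M=(2+\gamma)\epsilon/B$ and $k=\lfloor((C-1)M^{r-1})^{1/r}\rfloor$. The lists $(1-M,M)$ and $(1-M,M/k,\dots,M/k)$ belong to $\mathcal P(r,C)$. Their entropies differ by $M\log k\sim(2+\gamma)\epsilon$. With probability $e^{-nM}$ no small atom is observed, so \eqref{twopoint} is at least
\[
\tfrac12e^{-nM}=\exp\big(-(1+\gamma/2+o(1))L\big).
\]

\emph{Lower bound for bounded $\omega$.}
Now $L=O(V/B^2)$. Let $\ell_i=a-\log z_i$, so that $\ell_1>0>\ell_2$. Choose $S_1,S_2>0$ with
\[
S_1\ell_1+S_2\ell_2=0,\qquad S_1\ell_1^2+S_2\ell_2^2=V':=(1-B^{-1/2})V,
\]
and let $k_i=\lfloor S_i(e^{z_i}-1)/z_i^2\rfloor$. Both $S_i$ and $k_i$ are of order $V$. For parameters $\lambda=O(\zeta/B)$ and $0\le h=O(L)$, put
\[
j_1=\left\lfloor\frac{\lambda S_1\ell_1-h-2z_2}{z_1}\right\rfloor,\qquad
j_2=\left\lfloor\frac{\lambda S_2\ell_2}{z_2}\right\rfloor,\qquad h'=-j_1z_1-j_2z_2 .
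\]
Then $2z_2\le h'-h\le4z_2$ and $j_iz_i=\lambda S_i\ell_i+O(L)$. In particular, $j_i=O(\sqrt{LV})=O(V/B)$.

Let $p^{\lambda,h}$ have $k_i+j_i$ atoms of mass $z_i/n$ for $i=1,2$, one atom of mass $h'/n$, and one atom of mass $1-(k_1z_1+k_2z_2)/n$. These four levels are distinct for large $n$. Since $k_iz_i^{1-r}\le S_i\ell_i^2/v_r$, the power sum is at most
\[
1+(1-B^{-1/2})(C-1)+O(1/B)<C .
\]
Also $w(h')=-h\log L+O(L)$. So \eqref{entropy} gives, with $c_n$ independent of $\lambda$ and $h$,
\begin{equation}\label{gap}
nH(p^{\lambda,h})=c_n+\lambda V'-h\log L+O(L).
\end{equation}

For fixed $0<\pi<1$ and integers $d$ with $d-m\pi=o(m)$, Stirling's formula gives
\[
\PP(\mathrm{Bin}(m,\pi)=d)\ge\frac{c}{\sqrt m}\exp\left(-(1+o(1))\frac{(d-m\pi)^2}{2m\pi(1-\pi)}\right)
\]
with a constant $c>0$. Apply this with $m=k_i+j_i$, $\pi=\pi(z_i)$ and any $d_i$ with $|d_i-k_i\pi(z_i)|\le\sqrt{k_i}$. The fraction in the exponent is
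\[
\frac{(j_iz_i)^2}{2S_i}+o(L)=\frac{\lambda^2S_i\ell_i^2}2+o(L).
\]
There are at least $\sqrt{k_1k_2}$ such pairs $(d_1,d_2)$. For each of them, the probability that the atom of mass $h'/n$ is unobserved and that $D_{z_i/n}=d_i$ for $i=1,2$ is at least
\begin{equation}\label{overlap}
(k_1k_2)^{-1/2}\exp\big(-h-\lambda^2V/2-o(L)\big).
\end{equation}

Finally, compare the two choices
\[
(\lambda,h)=(1+\gamma)\left(\frac\zeta B,\,0\right)\qquad\text{and}\qquad
(\lambda,h)=(1+\gamma)\left(-\frac{\zeta_1}B,\,\frac{(\zeta^2-\zeta_1^2)V}{2B^2}\right).
\]
Both have $h+\lambda^2V/2\le(1+\gamma)^2L$, and the largest atom is the same in both. By \eqref{overlap}, the quantity \eqref{twopoint} is at least $\exp(-((1+\gamma)^2+o(1))L)$. If the second $h$ is nonzero, then $1<\omega=O(1)$. In that case $\epsilon=n^{-r+o(1)}$ and $L=n^{1-r+o(1)}$, so $\log L\sim B$. By \eqref{gap} and \eqref{identities}, the two entropies therefore differ by $(1+\gamma+o(1))\,2\epsilon$, which exceeds $2\epsilon$ for large $n$. Letting $\gamma\to0$ completes the proof.
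\end{proof}

\end{document}
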